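# Two Dichotomies for Pricing Valid Cuts: When Walrasian and Price-Match Equilibria Have Simple Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day and Lubin (2025) clear any combinatorial auction by selling valid cuts as artificial items, and they explain payments through cuts with small integer coefficients. We determine which preferences guarantee such explanations. Items are unique, utility is quasilinear, valuations are monotone, and each bidder bids on exactly the bundles in which every item adds value. Call a valuation *pairwise* if there is never a unique best way to divide three items between two copies of the bidder who start with the same bundle. For pairwise bidders and $J$ items, an artificial Walrasian equilibrium exists with at most $J-1$ artificial items, each of supply at most $J$. If no bidder wants more than two items, the equilibrium can also be made price-matching. Both conditions are necessary. Copies of any one valuation that violates the relevant condition, together with unit-demand bidders and bidders for a single pair, form auctions of size $O(n)$ in which every equilibrium of that kind needs a coefficient of at least $2^{n-1}$. For price matching, this happens even under gross substitutes.

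## 1. Introduction

Item prices need not clear a combinatorial auction (CA). Day and Lubin (2025) restore equilibrium by adding valid cuts to the winner determination problem and selling each cut as a license. They show that an *artificial Walrasian equilibrium* (AWE) always exists. So does a *price-match equilibrium* (PME), in which the seller could collect the same revenue after losing any one bidder.

Existence alone explains little. The single cut "accepted bids total at most the optimal value" always gives an AWE, but it merely restates the bids. The appeal of the approach lies in cuts with small coefficients, such as a license needed for each pair of items taken from some set. For natural item prices, we know which preferences guarantee equilibrium: gross substitutes suffices (Kelso and Crawford 1982), and no larger domain does (Gul and Stacchetti 1999). We settle the corresponding questions for simple artificial items.

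| | Walrasian equilibrium | Price-match equilibrium |
|---|---|---|
| Natural items only | gross substitutes | unit demand |
| Simple artificial items | **pairwise** (Theorem 1) | **pairwise, wanting at most two items** (Theorem 2) |

**Table 1.** The largest preference domain guaranteeing each outcome, in the unique-item model of §3. The first row ranges over domains that contain the unit-demand valuations. The second ranges over domains that also contain single-minded bids on pairs.

The second row does not depend on a delicate definition of "simple." Inside each boundary, a bid on $d$ items needs at most $\lceil d/2\rceil$ copies of any license. Outside it, some auctions force a bid on *one* item to buy exponentially many copies, whichever valid cuts the auctioneer chooses.

Three consequences stand out.

1. Simple licenses accommodate complementarities between pairs of items, mixed freely with gross substitutes.
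2. Among submodular valuations, they guarantee equilibrium on no larger domain than natural prices do.
3. Price matching can destroy simplicity. Some auctions with only additive and unit-demand bidders have a natural equilibrium, yet every PME needs exponential coefficients. This includes Day and Lubin's minimally artificial PME (MAP) and every linearization of the Vickrey payments.

## 2. Background and Related Literature

Bikhchandani and Mamer (1997) tie equilibrium to integrality of the winner determination relaxation. Bikhchandani and Ostroy (2002) obtain equilibrium in every CA using personalized bundle prices. Lahaie and Lubin (2025) and Day and Lubin (2025) enrich prices only as needed. The latter observe that unit demand gives a natural PME, by Leonard (1983), and that substitutes do not.

Other existence results keep natural prices and restrict how the bidders' preferences fit together (Sun and Yang 2006, Baldwin and Klemperer 2019), or relax market clearing (Nguyen and Vohra 2024). Roughgarden and Talgam-Cohen (2015) give complexity-theoretic obstacles to useful extensions of Walrasian equilibrium. Our lower bounds are unconditional.

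Pairwise valuations are a known object in discrete convex analysis. They are the valuated delta-matroids of Dress and Wenzel (1991), in the "jump M♮" form of Murota (2021). We rely on their closure under aggregation, which is due to Kobayashi, Murota, and Tanaka (2007).

The existence half of Theorem 1 belongs to the family of odd-set duality theorems begun by Edmonds (1965) and Edmonds and Johnson (1973). Its proof adapts the extremal-path argument of Sebő (1987). Related work treats weighted linear matroid parity (Iwata and Kobayashi 2022), systems of even delta-matroids (Kazda, Kolmogorov, and Rolínek 2018), and valuated systems of that kind (*Weighted Triangle-Free 2-Matchings* 2026). We prove the duality in the form that an auction requires. Our main contribution is the classification, and in particular the two converses.

General 0/1 polytopes can have huge facet coefficients (see Alon and Vũ 1997), and our doubling configuration is a classical von Staudt construction. The point of the converses is that *every* valuation outside the stated domains forces this behavior.

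## 3. Model Preliminaries

### 3.1. Bids and Winner Determination

A seller offers a set $\mathcal J$ of $J$ unique items to a set $\mathcal I$ of bidders with quasilinear utility. Each valuation $v_i:2^{\mathcal J}\to\mathbb R_{\ge0}$ is monotone, with $v_i(\emptyset)=0$.

A bundle $S$ is *essential* for $v$ if $v(S)>v(S\setminus j)$ for all $j\in S$. Every bundle contains an essential bundle of the same value. Each bidder submits truthful XOR bids on her nonempty essential bundles. Bid $k$ has bundle $S_k$, amount $b_k$, and bidder $i(k)$.

A feasible allocation $x$ is a 0/1 vector accepting disjoint bids, at most one per bidder. Let $W=\max_x bx$. Allocations attaining $W$ are *efficient*.

A valuation has *unit demand* if its essential bundles have at most one item, and *double demand* if they have at most two. A *pair bidder* has a single bid, on two items. A *copy* of a valuation $v$ on an item set $N$ renames $N$ injectively into $\mathcal J$ and ignores the other items.

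### 3.2. Prices, Equilibrium, and the Core

An *artificial item* is an inequality $\alpha x\le\alpha_0$ with nonnegative integer entries that holds for every feasible $x$. Given nonnegative prices $p_j$ on natural items and $z_\alpha$ on artificial ones, define bid prices, surpluses, and the value of supply by

$$\pi_k=p(S_k)+\sum_\alpha z_\alpha\alpha_k,\qquad s_i=\max\Big\{0,\max_{i(k)=i}(b_k-\pi_k)\Big\},\qquad R=p(\mathcal J)+\sum_\alpha z_\alpha\alpha_0 .$$

Every feasible $x$ satisfies

$$bx\le\sum_i s_i+\pi x\le\sum_i s_i+R. \tag{1}$$

The first inequality is tight exactly when every bidder gets her surplus $s_i$. The second is tight exactly when every positively priced item, natural or artificial, sells out. Hence the prices form an AWE if and only if

$$\sum_i s_i+R\le W, \tag{2}$$

and then both inequalities are tight at *every* efficient allocation.

**Definition 1** (Day and Lubin 2025)**.** An AWE is a PME if each bidder $i$ has a *match*: a feasible $x$ that accepts no bid of $i$, has $\pi x=R$, and has $\pi_k\le b_k$ on every accepted bid.

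A payoff vector $u\ge0$ is in the *core* if every feasible $x$ satisfies

$$\sum_{i\text{ not served by }x}u_i\le W-bx. \tag{3}$$

It is *bidder-optimal* if no coordinate can be raised within the core. The minimum-revenue core (MRC) outcomes of Day and Raghavan (2007) are bidder-optimal. The surpluses of an AWE lie in the core, since $bx\le\sum_{i\text{ served}}s_i+R$.

The next lemma is essentially Theorem 2 of Day and Lubin (2025).

**Lemma 1.** *An AWE with bidder-optimal surpluses is a PME.*

*Proof.* Since $s_i$ cannot be raised, (3) is tight at some $x$ that does not serve $i$. Then $R=\sum_k x_k(b_k-s_{i(k)})\le\pi x\le R$. So $\pi x=R$, and $\pi_k=b_k-s_{i(k)}\le b_k$ on accepted bids. ∎

## 4. Pair Licenses and Pairwise Valuations

### 4.1. Motivation and Examples

**Definition 2.** For $B\subseteq\mathcal J$ and $U\subseteq\mathcal I$, the *pair license* $(B,U)$ is the cut

$$\sum_k\left\lfloor\frac{|S_k\cap B|+\mathbf 1[i(k)\in U]}{2}\right\rfloor x_k\le\left\lfloor\frac{|B|+|U|}{2}\right\rfloor .$$

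A bidder needs one license for every two items she takes from $B$. Bidders in $U$ round up and the others round down. To see validity, add the supply rows of $B$ and the XOR rows of $U$, halve, and round down.

The cuts in Examples 1 and 3 of Day and Lubin (2025) are pair licenses with $U=\emptyset$. Our first example shows why $U$ is needed. Winning bids are bold.

**Example 1.** $\mathbf{b_1(A)=10};\quad b_1(B)=10;\quad \mathbf{b_2(B)=2};\quad b_3(AB)=11.$

If prices depended only on the bundle, each winner would pay at most 2, and bidder 3 would block. Instead, price both items at 1 and the license $(\{A,B\},\{1\})$ at 9. The winners pay 10 and 1, and bidder 3 provides a match for either.

**Example 2** (Day and Lubin's Example 7)**.** Bidder 1 bids 8 on each of $A,B,C,D$ and 16 on each of $\mathbf{AC},AD,BC,BD$. The other bids are

$$b_2(A)=6;\quad\mathbf{b_2(B)=6};\quad b_2(C)=2;\quad b_2(AB)=12;\quad b_2(BC)=8;$$
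$$b_3(C)=6;\quad\mathbf{b_3(D)=6};\quad b_3(B)=2;\quad b_3(CD)=12;\quad b_3(BC)=8.$$

This auction has no natural PME. Price each item at 2, and the licenses $(\{A,B\},\{1\})$ and $(\{C,D\},\{1\})$ at 4 each. The result is a PME with the Vickrey payments $(12,2,2)$.

### 4.2. Pairwise Valuations

A three-item set $H$ has four unordered *splits* $\{T,H\setminus T\}$.

**Definition 3.** A valuation $v$ is *pairwise* if, for every three-item set $H$ and every bundle $S$ disjoint from $H$, at least two of the four splits maximize

$$v(S\cup T)+v\big(S\cup(H\setminus T)\big).$$

A single-minded bid on three items is not pairwise. Neither is the budget-additive valuation with item values $1,1,2$ and budget $2$. Any valuation depending on only two items is pairwise, because moving an irrelevant item across a split does not change its value.

**Proposition 1.** *A valuation satisfies gross substitutes if and only if it is submodular and pairwise.*

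*Proof.* Reijnierse, van Gellekom, and Potters (2002) show that gross substitutes is equivalent to submodularity together with the condition that the best of the three one-against-two splits is never unique. Under submodularity, the fourth split is no better than any of those three. Their condition then coincides with Definition 3. ∎

Definition 3 is unchanged by replacing $v(S)$ with $v(S\triangle Z)$ for a fixed set $Z$. It therefore covers the substitutes-and-complements valuations of Sun and Yang (2006), which arise from gross substitutes in this way (Shioura and Yang 2015). Their existence theorem needs one $Z$ common to all bidders. Here each bidder may have her own.

## 5. Simple Cuts for Walrasian Equilibrium

A family of sets is *laminar* if any two members are nested or disjoint.

**Theorem 1.** *In the model of §3:*

*(a) If all bidders are pairwise, there is an AWE whose artificial items are at most $J-1$ pair licenses. Their sets $B$ form a laminar family, and each has supply at most $|B|$.*

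*(b) Let $v$ be any valuation that is not pairwise. For every $n\ge1$ there is an auction with $O(n)$ items, bidders, and bids in which every AWE positively prices an artificial item with coefficient at least $2^{n-1}$ on a one-item bid. Each bidder is a copy of $v$, a unit-demand bidder, or a pair bidder. If $v$ is submodular, no pair bidders are needed.*

Constants in $O(n)$ depend only on $v$. Appendix A proves (a), and Appendix B proves (b).

The idea of (b) is that a uniquely best split acts as a switch: a change in one item triggers changes in two others. We wire many switches to a small assignment market so that exactly one is thrown. Each switch creates a tie between two efficient allocations, and every priced cut must respect all these ties. Together the ties force a difference of coefficients to double $n$ times.

With Proposition 1, we obtain a counterpart of the Gul–Stacchetti theorem for arbitrary valid cuts.

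**Corollary 1.** *Let $v$ be submodular but not gross substitutes. Copies of $v$ and unit-demand bidders form auctions of size $O(n)$ in which every AWE needs a coefficient of at least $2^{n-1}$.*

## 6. Simple Cuts for Price-Match Equilibrium

**Theorem 2.** *In the model of §3:*

*(a) If all bidders are pairwise and have double demand, every bidder-optimal core outcome, including every MRC outcome, is supported by a PME with licenses as in Theorem 1(a).*

*(b) Let $v$ be any valuation that is not pairwise or does not have double demand. For every $n\ge1$ there is an auction with $O(n)$ items, bidders, and bids in which every PME positively prices an artificial item with coefficient at least $2^{n-1}$ on a one-item bid. Each bidder is a copy of $v$, a unit-demand bidder, or a pair bidder. If $v$ does not have double demand, no pair bidders are needed.*

Appendix C gives the proof. The boundary moves because a bidder's departure releases all of her items at once. A winner of three items therefore acts as a switch even if her valuation is additive.

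**Corollary 2.** *There are auctions of size $O(n)$ with only additive and unit-demand bidders that have a natural Walrasian equilibrium, but in which every PME needs a coefficient of at least $2^{n-1}$. This applies to MAP prices and to every AWE with Vickrey payments.*

*Proof.* Apply Theorem 2(b) with $v$ additive and positive on three items. All bidders satisfy gross substitutes, so a natural equilibrium exists and the Vickrey payoffs are bidder-optimal in the core (Ausubel and Milgrom 2002). Lemma 1 gives the last claim. ∎

To state the classification, let a *domain* be a set of valuations that is closed under copying and contains all unit-demand and pair bidders. Say that it admits *simple* equilibria of a given kind if each of its auctions has one whose coefficients are bounded by a fixed polynomial in the numbers of items and bids.

**Corollary 3.** *A domain admits simple AWEs if and only if all its valuations are pairwise. It admits simple PMEs if and only if they are all pairwise with double demand.*

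For the remaining entry of Table 1, suppose $v$ has an essential bundle $Q$ with $|Q|\ge2$. Let high single-item bidders take the items outside $Q$, and let one unit-demand loser bid a small amount on two items of $Q$. Both items need positive natural prices, but only one can be sold if the winner of $Q$ leaves. So no natural PME exists.

The lower bounds are tight in terms of bid precision. Suppose bids are integers at most $V$. Starting from $u=0$, raise the coordinates one at a time as far as (3) permits. This gives an integral bidder-optimal $u$. The single cut

$$\sum_k\max\{0,b_k-u_{i(k)}\}\,x_k\le W-\sum_i u_i,$$

priced at 1, then yields a PME with coefficients at most $V$. For integer-valued $v$, our constructions can be scaled to integer bids with $V=O(2^n)$. In those auctions, no choice of cuts improves on restating the bids by more than a constant factor.

## 7. Conclusions and Future Directions

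In the model studied here, a domain either admits pair licenses or requires exponential coefficients. Searching over richer cuts may help in a particular auction, but it cannot enlarge the domain on which a simple explanation is guaranteed. Price matching shrinks that domain sharply, to bidders who want at most two items.

The results have three limits, each suggesting further work.

- The lower bounds concern exact equilibrium and use bids with about $n$ binary digits. They say nothing about typical auctions or approximate equilibrium.
- Theorem 2(b) uses the restriction to essential bundles. If bids are padded with unwanted items, a match can charge a bidder for those items, and Definition 1 becomes easier to satisfy.
- The existence proofs give no polynomial-time algorithm or iterative auction. We also do not claim that MAP prices themselves decompose into pair licenses under Theorem 2(a).

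# Appendices

## Appendix A. Proof of Theorem 1(a)

### A.1. The Exchange Property

A *step from $x$ toward $y$* in $\mathbb Z^N$ is a signed unit vector whose addition brings $x$ closer to $y$ in $\ell_1$. Let $\mathcal M$ consist of the functions $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ with finite nonempty domain that have the following property. For all $x,y$ in the domain and every step $a$ from $x$ toward $y$,

$$f(x+a+a')+f(y-a-a')\le f(x)+f(y) \tag{4}$$

holds with $a'=0$ or with some step $a'$ from $x+a$ toward $y$. These are the jump M♮-convex functions with finite domain. We use three published facts.

**(M1)** $\mathcal M$ is closed under translation, reflection of coordinates, addition of affine functions, minimizing out coordinates, and *aggregation*, which replaces several coordinates by their sum and minimizes over each fiber (Murota 2021, Propositions 4.1–4.3 and Theorem 4.6). Closure under direct sums, and under restriction to a box meeting the domain, is immediate.

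**(M2)** Let $\tilde f$ be $f$ with an extra 0/1 coordinate recording the parity of the coordinate sum. Then $f\in\mathcal M$ if and only if $\tilde f$ has the exchange property with $a'\neq0$ always (Murota 2021, Theorem 3.2). In particular, we may take $a'\ne0$ in (4) whenever $\|x-y\|_1$ is even.

**(M3)** Suppose the domain of $\tilde f$ is the set of all 0/1 vectors of even sum. To verify the property in (M2), it suffices to find, for each $x,y$ at distance four, one pair of steps satisfying (4) (Murota 2006, Theorem 2.3).

By (M1), $\mathcal M$ is also closed under *reducing a coordinate modulo 2*, again minimizing over fibers. To see this, take the direct sum with the zero function on a long interval of even integers, aggregate the two coordinates, and restrict the sum to $\{0,1\}$.

**Lemma 2.** *If $v$ is pairwise, then $-v\in\mathcal M$.*

*Proof.* Apply (M3). If the two vectors differ in the parity coordinate, the required inequality is Definition 3.

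Otherwise they represent bundles $X$ and $X\triangle F$ with $|F|=4$. Put $g(T)=v(X\triangle T)$ for $T\subseteq F$. Suppose that $g(\emptyset)+g(F)>g(T)+g(F\setminus T)$ for all $|T|=2$.

Subtract an affine function so that $g(\emptyset)=g(F)=0$ and $g(T)=g(F\setminus T)$ for all $|T|=2$. This is possible because the four equations for the linear part form a Hadamard system. Comparisons between splits are unaffected, and now $g<0$ on two-element sets.

Apply Definition 3 to the bundles indexed by $\emptyset$ and a three-element set $T$. It gives $g(T)\le g(j)+g(T\setminus j)<g(j)$ for some $j\in T$. Applied to $\{j\}$ and $F$, it gives $g(j)\le g(\{j,j'\})+g(F\setminus j')<g(F\setminus j')$ for some $j'\ne j$. So the maximum of $g$ over triples is both smaller and larger than its maximum over singletons, a contradiction. ∎

### A.2. Parity Systems

A *parity system* on a finite set $E$ has agents $\mathcal I\cup\{0\}$, where 0 is the seller. Each agent has a loss function $\ell_i:2^E\to\mathbb R$ in $\mathcal M$ with $\ell_i(\emptyset)=0$. The seller's loss is additive: $\ell_0(S)=q(S)$ with $q\ge0$.

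A *profile* $P=(P_i)$ gives each agent a subset of $E$. We also view it as a set of *positions* $(i,e)$. Its loss is $\ell(P)=\sum_i\ell_i(P_i)$. Its *boundary* $\partial P$ is the set of elements covered an odd number of times.

Let $D(X)$ be the least loss of a profile with boundary $X$. The system is *conservative* if $D(\emptyset)=0$.

**Lemma 3.** *Let $P,Q$ be profiles with boundaries inside $Z\subseteq E$ that differ at a position $(i,e)$ with $e\in Z$. There are a set $T\subseteq P\triangle Q$ of one or two positions over $Z$, containing $(i,e)$, and profiles $P',Q'$ such that:*

- *the boundaries of $P'$ and $Q'$ lie inside $Z$;*
- *over $Z$, they agree with $P\triangle T$ and $Q\triangle T$ respectively;*
- *$\ell(P')+\ell(Q')\le\ell(P)+\ell(Q)$.*

*If $|\partial P|+|\partial Q|$ is even, we may take $|T|=2$. The same holds after adding any affine function of the positions to $\ell$.*

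*Proof.* For a set $Y$ of positions over $Z$, let $F(Y)$ be the least loss of a profile that equals $Y$ over $Z$ and has boundary inside $Z$. To obtain $F$, take the direct sum of the $\ell_i$. For each element outside $Z$, aggregate its positions, reduce modulo 2, and fix the result at 0. Thus $F\in\mathcal M$. Apply (4) and (M2) to the restrictions of $P$ and $Q$. ∎

For a nonempty $B\subseteq E$ and an *owner* $o\in\mathcal I$, define

$$\chi_i^{B,o}(S)=\begin{cases}0&\text{if }|S\cap B|\text{ is even},\\ -1&\text{if }|S\cap B|\text{ is odd and }i=o,\\ +1&\text{if }|S\cap B|\text{ is odd and }i\ne o.\end{cases}$$

**Proposition 2.** *Every conservative parity system has weights $y_{B,o}\ge0$, supported on a laminar family of sets $B$, such that*

$$\ell_i(S)\ge\sum_{B,o}y_{B,o}\,\chi_i^{B,o}(S)\qquad\text{for all }i\in\mathcal I\cup\{0\}\text{ and }S\subseteq E. \tag{5}$$

*Proof.* We use induction on $|E|$. The case $E=\emptyset$ is trivial. Two reductions are available.

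*Deletion.* If $D(\{e\})\ge0$, minimize out $e$ in every $\ell_i$.

*Merging.* If $D(\{e,e'\})\ge0$ for distinct $e,e'$, aggregate $e$ and $e'$ in every $\ell_i$ and reduce the sum modulo 2.

In each case the new losses lie in $\mathcal M$, and the seller's loss stays additive and nonnegative. They vanish at $\emptyset$ because $\ell_i(X)\ge D(X)\ge0$ for $X=\{e\}$ or $X=\{e,e'\}$ respectively. The new value of $D(\emptyset)$ is $\min\{0,D(X)\}=0$. Weights for the smaller system satisfy (5) in the original one, after replacing a merged element by its two parts.

It remains to make a reduction applicable using weights on singletons. For such weights $y\ge0$, put

$$\ell^y_i=\ell_i-\sum_{e,o}y_{\{e\},o}\,\chi_i^{\{e\},o}.$$

This is a linear change, so $\ell_i^y\in\mathcal M$. Maximize $t\le0$ over $(y,t)$, subject to the following constraints:

- $\ell^y$ is conservative;
- the seller's coefficients remain nonnegative;
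- $D^y(\{e\})\ge t$ for all $e$.

This is a feasible, bounded linear program. Among its optimal solutions, choose one with the fewest $e$ satisfying $D^y(\{e\})=t$.

If a reduction applies to $\ell^y$, we are done, since adding singletons preserves laminarity. Suppose none applies, and drop the superscript $y$. Then $D$ is negative on all singletons and pairs, and $t=\min_eD(\{e\})<0$.

Fix $d$ with $D(\{d\})=t$. Call a profile *deepest* if it has boundary $\{d\}$ and loss $t$. The *trace* of a profile $P$ is $\{i:d\in P_i\}$.

**Claim 1.** *All deepest profiles have the same trace.*

Otherwise choose deepest $P,Q$ with different traces and $|P\triangle Q|$ smallest. Let $(i,d)\in P\triangle Q$.

Apply (4) to $\ell_i$ at $P_i,Q_i$, with the step at $d$. Exchanging $d$ alone would give two profiles with empty boundary and total loss at most $2t<0$, which is impossible. Hence $(i,e)\in P\triangle Q$ for some $e\ne d$.

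Let $\hat\ell$ be $\ell$ plus a penalty $\varepsilon>0$ for each position outside $P\triangle Q$ at which a profile differs from $P$. The penalty is affine and nonnegative, and it vanishes at $P$ and $Q$. Let $C$ minimize $\hat\ell$ among profiles with boundary $\{d,e\}$. Take $\varepsilon$ small enough that $\hat\ell(C)<0$.

Interchanging $P$ and $Q$ if necessary, assume $C$ differs from $P$ at $(i,d)$. Lemma 3 with $Z=\{d,e\}$ gives $T,P',C'$ with

$$\hat\ell(P')+\hat\ell(C')\le t+\hat\ell(C)<t. \tag{6}$$

If $T$ is a single position, or includes a position over $e$, then the boundaries of $P'$ and $C'$ are $\emptyset$ and $\{e\}$ in some order. Their total loss is then at least $t$, contradicting (6).

So $T$ consists of two positions over $d$, and both boundaries are unchanged. By the choice of $C$, (6) gives $\hat\ell(P')\le t$. Thus $P'$ is deepest and has no penalty. Now $P\triangle P'$ lies inside $P\triangle Q$, contains $(i,d)$, and omits $(i,e)$. This contradicts minimality.

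**Claim 2.** *The common trace is a singleton $\{o\}$. Moreover, a profile $Q$ has trace $\emptyset$ or $\{o,i\}$ with $i\ne o$ if either*

*(i) $\partial Q=\emptyset$ and $\ell(Q)=0$, or*

*(ii) $\partial Q=\{e\}$ with $e\ne d$, and $\ell(Q)=t$.*

Let $P$ be deepest. The traces of $P$ and $Q$ have different parities, so they differ at some agent $i$. Apply Lemma 3 at $(i,d)$ with $Z=\{d\}\cup\partial Q$, taking $|T|=2$ in case (ii).

The two boundaries are either preserved or interchanged. Since $P$ and $Q$ have least loss for their boundaries, so do $P'$ and $Q'$. If $T$ had two positions over $d$, then $P'$ would be deepest with a new trace, contradicting Claim 1. So $T$ has exactly one position over $d$, and $Q'$ is deepest. By Claim 1, the traces of $P$ and $Q$ differ only at $i$.

Taking $Q$ to be the empty profile shows that the trace of $P$ is a singleton. The rest of the claim follows.

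**Claim 3.** *We have $o\ne0$ and $q_d>0$.*

If $o=0$, removing $(0,d)$ from a deepest profile gives empty boundary and loss $t-q_d<0$. So $o\ne0$. Adding $(0,d)$ to a deepest profile then gives $t+q_d\ge0$.

Now increase $y_{\{d\},o}$ slightly. The loss of every deepest profile rises. By Claim 2, the losses of profiles of types (i) and (ii) are unchanged. All other profile constraints had slack, and $q_d$ stays nonnegative by Claim 3. So $D(\{d\})$ rises above $t$, and no new element falls to $t$. This contradicts the choice of $y$. ∎

### A.3. From Parity Systems to Prices

By monotonicity, there is a partition $(S_i^*)_{i\in\mathcal I}$ of all the items with value $W$. Put $v_0=0$ and $S_0^*=\emptyset$.

For any tuple of bundles $(S_i)_{i\in\mathcal I\cup\{0\}}$, not necessarily disjoint, let $t_j$ count the bundles containing item $j$. We first find $q\ge0$ such that

$$\sum_i v_i(S_i)-\sum_jq_j(t_j-1)\le W\qquad\text{whenever all }t_j\text{ are odd}. \tag{7}$$

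Choose $q_1,q_2,\dots$ in turn. Suppose (7) holds when $t_h$ is odd for $h<j$ and $t_h=1$ for $h\ge j$. For $j=1$, this is the definition of $W$.

Let $g(t)$ be the maximum of $\sum_iv_i(S_i)-\sum_{h<j}q_h(t_h-1)$ over tuples with $t_h$ odd for $h<j$, with $t_j=t$, and with $t_h=1$ for $h>j$. By Lemma 2 and (M1), $-g\in\mathcal M$. By (M2), $g(t)+g(t+4)\le2g(t+2)$, so $g$ is concave on the odd integers.

Set $q_j=\max\{0,(g(3)-g(1))/2\}$, reading $g(3)=-\infty$ if $t_j=3$ is infeasible. Then $g(t)-q_j(t-1)\le g(1)\le W$ for odd $t$, which completes the step.

By (7), the losses

$$\ell_i(S)=\big[v_i(S_i^*)-q(S_i^*)\big]-\big[v_i(S_i^*\triangle S)-q(S_i^*\triangle S)\big]$$

form a conservative parity system on $\mathcal J$. Take weights $y$ from Proposition 2. Since $\chi_i^{B,o}+\chi_i^{B,o'}\ge0$ for $o\ne o'$, we can cancel weights until each set $B$ has at most one owner.

For each $(B,o)$ with positive weight, issue the pair license $(B,U)$ at price $2y_{B,o}$, where

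$$U=\{i:|S_i^*\cap B|\text{ is odd}\}\triangle\{o\}.$$

Set $p_j=q_j-\sum_{(B,o):\,j\in B}y_{B,o}$. This is nonnegative by (5) for the seller with $S=\{j\}$.

The number $|S_i^*\cap B|+\mathbf 1[i\in U]$ is odd only for $i=o$. So the partition uses exactly $(|B|+|U|-1)/2$ copies of the license, which is its whole supply. That supply is at most $|B|$, since $|U|\le|B|+1$.

When bidder $i$ moves from $S_i^*$ to a bundle $S$, twice her license requirement changes by

$$|S\cap B|-|S_i^*\cap B|-\chi_i^{B,o}(S\triangle S_i^*).$$

Write $\pi_i(S)$ for her total price for $S$. Then

$$\big[v_i(S_i^*)-\pi_i(S_i^*)\big]-\big[v_i(S)-\pi_i(S)\big]=\ell_i(S\triangle S_i^*)-\sum_{B,o}y_{B,o}\,\chi_i^{B,o}(S\triangle S_i^*)\ge0 .$$

Since $\pi_i(\emptyset)=0$, this gives $s_i\le v_i(S_i^*)-\pi_i(S_i^*)$. Also $\sum_i\pi_i(S_i^*)=R$. Hence (2) holds.

Finally, consider a license with $B=\{j\}$. Either $U=\emptyset$ and the license is vacuous, or $|U|=2$ and it has supply 1, with coefficients at most those of item $j$. In the second case, move its price onto $p_j$. This preserves $R$ and lowers no bid price, so (2) still holds. The remaining sets form a laminar family of sets of size at least two, which has at most $J-1$ members. ∎

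## Appendix B. Proof of Theorem 1(b)

### B.1. A Doubling Configuration

Put $L=2^n$. The *points* are the $3n+1$ vectors $\sigma=(a+a',\,a',\,0)$ with

$$(a,a')\in\{(0,0)\}\cup\{(2^k,0),\,(0,2^k),\,(2^k,2^k):0\le k<n\}.$$

Each point lies on three *lines*, the triples $\lambda=(m,m',c)$ with $1\le m<m'\le3$ and $c=\sigma_m-\sigma_{m'}$. Such a pair $\kappa=(\sigma,\lambda)$ is an *incidence*.

Call $m$ and $m'$ the *indices* of $\lambda$, and put $\lambda_m=c$ and $\lambda_{m'}=0$. All coordinates lie in $[0,L]$, and every incidence satisfies

$$\sigma_m-\lambda_m=\sigma_{m'}-\lambda_{m'}=:\delta_\kappa\in[0,L]. \tag{8}$$

Consider an array $G$ with an entry $G_{\lambda m}$ for each line and each of its two indices. Write $\bar G(\lambda)=G_{\lambda m}-G_{\lambda m'}$ and

$$\Gamma(G)=\bar G(1,3,1)-\bar G(1,3,0).$$

Call $G$ *flat* if each point $\sigma$ has numbers $A_{\sigma1},A_{\sigma2},A_{\sigma3}$ such that $\bar G(\lambda)=A_{\sigma m}-A_{\sigma m'}$ on its three lines.

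**Lemma 4.** *A flat array of nonnegative integers with $\Gamma(G)\ne0$ has an entry of at least $2^{n-1}$.*

*Proof.* Put $\zeta(c)=\bar G(1,3,c)$. Flatness gives $\bar G(1,2,a)+\bar G(2,3,a')=\zeta(a+a')$ at each point. Add the equations for $(0,0)$ and $(2^k,2^k)$, and subtract those for $(2^k,0)$ and $(0,2^k)$. This gives

$$\zeta(2^{k+1})-\zeta(0)=2\big(\zeta(2^k)-\zeta(0)\big).$$

Hence $|\zeta(2^n)-\zeta(0)|=2^n|\Gamma(G)|\ge2^n$. But $\zeta(2^n)-\zeta(0)$ is a sum of two entries minus two entries. ∎

In both of our auctions, every line is an item, and three bidders $h_1,h_2,h_3$ bid on lines. Bidder $h_m$ bids $C+\eta\lambda_m$ on each line with index $m$, for constants $C$ and $\eta>0$. Write $\alpha(i,e)$ for the coefficient of bidder $i$'s bid on the single item $e$.

**Lemma 5.** *Suppose an AWE of such an auction satisfies:*

*(i) $b_k=\pi_k+s_{i(k)}$ for each bid $k$ of a bidder $h_m$ on a line;*

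*(ii) the array $\alpha(h_m,\lambda)$ is flat for every positively priced cut $\alpha$.*

*Then some positively priced cut has a coefficient of at least $2^{n-1}$ on one of these bids.*

*Proof.* Apply $\Gamma$ to (i). Each bidder and each natural item involved appears once with each sign, so surpluses and natural prices cancel. What remains is $\eta=\sum_\alpha z_\alpha\Gamma(\alpha)$. Thus some positively priced cut has $\Gamma(\alpha)\ne0$, and Lemma 4 applies. ∎

### B.2. The Switch

Let $v$ be a valuation on $N$ that is not pairwise. Then there are bundles $X,Y$ that differ in a three-item set $H$ and form a uniquely best split. With $f(T)=v(X\triangle T)$, we have

$$\gamma=f(\emptyset)+f(H)-\max_{j\in H}\big[f(j)+f(H\setminus j)\big]>0.$$

Consider the three numbers $f(\emptyset)+f(\{j,j'\})-f(j)-f(j')$, and the three analogous numbers with $Y$ in place of $X$. The six sum to

$$3\big[f(\emptyset)+f(H)\big]-\sum_{j\in H}\big[f(j)+f(H\setminus j)\big]>0.$$

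So, interchanging $X$ and $Y$ if necessary, we can label $H=\{j_0,j_1,j_2\}$ so that

$$\beta=f(\emptyset)+f(\{j_1,j_2\})-f(j_1)-f(j_2)>0 .$$

If $v$ is submodular, exactly one of $j_1,j_2$ lies in $X$. In that case we label them so that $j_1\notin X$ and $j_2\in X$.

On the square $\{X\triangle T:T\subseteq\{j_1,j_2\}\}$, item $j_1$ has two marginal values. They are nonnegative and differ by $\beta$, so their average $r_1$ is at least $\beta/2$. Define $r_2\ge\beta/2$ in the same way for $j_2$.

Let $\phi(T)$ be the gain in utility from replacing $X$ by $X\triangle T$ when $j_1$ and $j_2$ cost $r_1$ and $r_2$, and other items are free. Then

$$\phi(\emptyset)=\phi(\{j_1,j_2\})=0,\qquad\phi(j_1)=\phi(j_2)=-\beta/2. \tag{9}$$

The definition of $\gamma$ now gives

$$\phi(j_0)\le\phi(H)-\gamma,\qquad\phi(\{j_0,j_1\}),\ \phi(\{j_0,j_2\})\le\phi(H)-\gamma+\beta/2. \tag{10}$$

### B.3. The Auction

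Create an item for each point $\sigma$, each line $\lambda$, and each index $m\in\{1,2,3\}$. For each incidence $\kappa=(\sigma,\lambda)$, create an item $o_\kappa$ and a copy of $v$, wired as follows. A *private* item is created for that copy alone, and a *high bid* equals $v(N)+1$.

- **Items outside $H$** are private. Each one outside $X$ receives a high bid from its own single-item bidder.
- **Item $j_0$.** If $j_0\notin X$, all copies share one item in this role. If $j_0\in X$, it is private, and a single unit-demand bidder places a high bid on the $j_0$ of every copy.
- **Item $j_1$.** If $j_1\notin X$, it is the item $\sigma$. Otherwise it is private, and a pair bidder wants it together with $\sigma$.
- **Item $j_2$.** If $j_2\in X$, it is the item $o_\kappa$. Otherwise it is private, and a pair bidder wants it together with $o_\kappa$.

For submodular $v$, our labeling creates no pair bidders.

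Assign *reference prices* as follows: $r_1$ to points and private $j_1$ items, $r_2$ to the $o_\kappa$ and private $j_2$ items, and $\beta/2$ to lines and indices. Call all of these *network items*. Each pair bidder bids the reference price of her pair.

Fix $\eta>0$ with $4L\eta\le\min\{\gamma,\beta/2\}$. Add the unit-demand *network bidders* below. A bid on an item equals its reference price, plus $\beta$, minus $\eta$ times the listed cost. All these bids are positive.

| Bidder | Home item (cost 0) | Other items | Cost |
|---|---|---|---|
| $g_\sigma$ | $\sigma$ | each index $m$ | $\sigma_m$ |
| $h_m$ | $m$ | each line $\lambda$ with index $m$ | $L-\lambda_m$ |
| $g_\lambda$ | $\lambda$ | $o_\kappa$ for each incidence $\kappa$ of $\lambda$ | $3L-\delta_\kappa$ |

The auction has $O(n)$ items, bidders, and bids.

In the *rest state*, every copy holds $X$, every network bidder is at home, and the pair bidders attached to $j_2$ are the only pair bidders served. Each network item is then held exactly once.

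For an incidence $\kappa=(\sigma,\lambda)$ and an index $m$ of $\lambda$, define the *route* $x(\kappa,m)$ by modifying the rest state:

- copy $\kappa$ moves to $Y$, and her pair bidders change status;
- $g_\sigma$ takes $m$, $h_m$ takes $\lambda$, and $g_\lambda$ takes $o_\kappa$;
- all high bidders are served.

This is feasible and uses every network item. By (8), its total cost is $4L$. As a vector of accepted bids, it uses fixed essential subsets of $X$ and $Y$ with the same values.

**Lemma 6.** *Every route is efficient.*

*Proof.* An efficient allocation serves all high bidders. After giving the copies any unsold $j_0$ items and private items of $X\setminus H$, we may assume that each copy $\kappa$ holds $X\triangle T_\kappa$ with $T_\kappa\subseteq H$. Exactly one copy then has $j_0\in T_\kappa$. Call her *active*.

Up to a constant, the value of such an allocation is

$$\sum_\kappa\phi(T_\kappa)-(\text{reference price of unsold network items})-\beta\cdot\#\{\text{unserved network bidders}\}-\eta\cdot(\text{total cost}).$$

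Every route scores $\phi(H)-4L\eta$.

Call each of the following a *defect*: an unsold network item, an unserved network bidder, or an inactive copy with $|T_\kappa|=1$. Each defect subtracts at least $\beta/2$. By (9), the other inactive copies contribute zero. Costs are nonnegative.

Let $\kappa=(\sigma,\lambda)$ be the active copy. There are four cases.

*Case 1: $T_\kappa=\{j_0\}$.* By (10), the score is at most $\phi(H)-\gamma$.

*Case 2: $|T_\kappa|=2$.* The number of network items she holds differs in parity from the rest state. Pair bidders hold even numbers of items, so counting network items modulo 2 shows that there is a defect. By (10), the score is at most $\phi(H)-\gamma$.

*Case 3: $T_\kappa=H$ and there is a defect.* The score is at most $\phi(H)-\beta/2$.

*Case 4: $T_\kappa=H$ and there is no defect.* All network items are sold. So an item $o_{\kappa'}$ goes to its line's bidder exactly when $j_2\in T_{\kappa'}$. If this holds for two copies, the total cost is at least $2(3L-L)=4L$.

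Otherwise it holds only for $\kappa$. The item $\sigma$ is held by copy $\kappa$ or by her pair bidder. So $g_\sigma$ takes some index $m$, then $h_m$ takes some line $\lambda'$, and then $g_{\lambda'}$ must take $o_\kappa$. Hence $\lambda'=\lambda$, and the total cost is again at least $4L$.

In every case the score is at most $\phi(H)-4L\eta$. ∎

Now take any AWE. Each bid of a bidder $h_m$ on a line occurs in a route, so condition (i) of Lemma 5 holds.

A positively priced cut $\alpha$ sells out at both routes of each incidence $(\sigma,\lambda)$. Comparing the two routes shows that

$$\alpha(g_\sigma,m)+\alpha(h_m,\lambda)-\alpha(h_m,m)$$

is the same for both indices $m$ of $\lambda$. So the array $\alpha(h_m,\lambda)$ is flat, with $A_{\sigma m}=\alpha(h_m,m)-\alpha(g_\sigma,m)$. Lemma 5 completes the proof. ∎

## Appendix C. Proof of Theorem 2

### C.1. Part (a)

**Lemma 7.** *If $v$ is pairwise with double demand and $c\ge0$, then $\max\{0,v-c\}$ is pairwise.*

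*Proof.* Put $w=\max\{c,v\}$, which differs from the stated function by a constant. Suppose $X,Y$ form a uniquely best split for $w$ on some cube $\{S\cup T:T\subseteq H\}$.

If $v(X),v(Y)\ge c$, then another split is at least as good for $v$, and hence for $w\ge v$. If $v(X),v(Y)\le c$, then every split is at least as good. So we may assume $v(X)>c>v(Y)$.

For either member $X'$ of any other split, uniqueness gives $v(X)+c>v(X')+c$. Thus $X$ is the unique maximizer of $v$ on the cube. By monotonicity, $X=S\cup H$, and removing any of the three items of $H$ lowers its value. This contradicts double demand. ∎

Let $u$ be bidder-optimal, and put $v_i'=\max\{0,v_i-u_i\}$. By (3), the optimal value for these valuations is $W-\sum_iu_i$.

By Lemma 7 and Theorem 1(a), they have an AWE with pair licenses. Its surpluses $s'\ge0$ satisfy $\sum_is_i'+R=W-\sum_iu_i$. Pair-license prices are defined and monotone on all bundles, so

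$$\pi_i(S)+s_i'\ge v_i'(S)\ge v_i(S)-u_i\qquad\text{for all }S.$$

In the original auction, the same prices therefore give surpluses $s\le u+s'$. So (2) holds, and (1) forces $s=u+s'$. Since $s$ is in the core and $u$ is bidder-optimal, $s=u$. By Lemma 1, the prices form a PME. ∎

### C.2. Part (b)

If $v$ is not pairwise, Theorem 1(b) applies, because every PME is an AWE. It remains to treat any $v$ on $N$ that has an essential bundle $Q$ with $|Q|\ge3$. Put

$$\mu=\min_{j\in Q}\big[v(Q)-v(Q\setminus j)\big]>0,\qquad\eta=\frac{\mu}{10L}.$$

The *public items* are the points, lines, and three indices of §B.1. For an incidence $\kappa=(\sigma,\lambda)$, let $E_\kappa=\{\sigma,\lambda,m''\}$, where $m''$ is the index that $\lambda$ lacks. The bidders are as follows.

- For each incidence $\kappa$ there is a copy of $v$ on private items. Three items of her bundle $Q$ are labeled $e_\kappa$, one for each $e\in E_\kappa$. Each of her items outside $Q$ has its own single-item bidder, who bids $v(N)+\mu$.
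- Each public item $e$ has a unit-demand *keeper* $g_e$, who bids $\mu$ on $e$ and on every item $e_\kappa$.
- For $m=1,2,3$, the unit-demand bidder $h_m$ bids $\eta(2L+\sigma_m)$ on each point $\sigma$, $\eta(2L+\lambda_m)$ on each line $\lambda$ with index $m$, and $2L\eta$ on the index $m$.

The auction has $O(n)$ items, bidders, and bids, and no pair bidders.

**The efficient allocation.** Let $x^*$ give each copy her bundle $Q$, each single-item bidder her item, and each keeper her public item.

A copy and her single-item bidders can together obtain no more than they do in $x^*$. They obtain at least $\mu$ less if a keeper takes one of the copy's items. Serving any $h_m$ displaces a keeper, who either goes unserved or takes an item from a copy. This loses at least $\mu$, while the three bidders $h_m$ gain at most $9L\eta<\mu$. So $x^*$ is efficient.

**The tie.** Fix $\kappa=(\sigma,\lambda)$ with $\lambda=(m,m',c)$. There are two ways to assign all of $E_\kappa$ to $h_1,h_2,h_3$. Bidder $h_{m''}$ takes $m''$, while $h_m$ and $h_{m'}$ take $\sigma$ and $\lambda$ in either order.

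By (8), these two *full assignments* have the same value, which is at least $6L\eta$. An assignment of at most two items is worth at most $6L\eta$. So both full assignments are optimal on $E_\kappa$.

**Localizing the match.** Take any PME. Since $x^*$ is efficient, the bidders $h_m$ have zero surplus, and each keeper demands her public item. Hence

$$\pi_k\ge b_k\ \text{ for every bid of }h_1,h_2,h_3,\qquad\pi(g_e,e_\kappa)\ge\pi(g_e,e). \tag{11}$$

Let $x$ be a match for copy $\kappa$. Let $F\subseteq E_\kappa$ consist of those $e$ whose keeper takes $e_\kappa$ in $x$.

Form $x'$ from $x^*$ by removing copy $\kappa$, moving $g_e$ to $e_\kappa$ for each $e\in F$, and giving each $e\in F$ to the bidder $h_m$ who holds it in $x$, if there is one. This allocation is feasible.

The vector $x''=x+x^*-x'$ is also feasible. It is obtained from $x$ by dropping those bidders $h_m$, returning those keepers to their public items, and restoring $Q$ to copy $\kappa$.

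Now $\pi x'+\pi x''=2R$, and neither term exceeds $R$. So $\pi x'=R$.

**Both full assignments attain $R$.** Let $\tau'$ be the set of bids of $h_1,h_2,h_3$ accepted in $x'$. These bids are accepted in the match $x$, so $\pi(\tau')\le b(\tau')$.

For a full assignment $\tau$, form $x^\tau$ from $x^*$ by removing copy $\kappa$, moving all three keepers of $E_\kappa$ to their items $e_\kappa$, and accepting $\tau$. By (11) and the optimality of $\tau$,

$$0\ \ge\ \pi x^\tau-\pi x'\ \ge\ \pi(\tau)-\pi(\tau')\ \ge\ b(\tau)-b(\tau')\ \ge\ 0 .$$

So $\pi x^\tau=R$, and $\pi_k=b_k$ on every bid in $\tau$.

Each bid of a bidder $h_m$ on a line belongs to some full assignment, so condition (i) of Lemma 5 holds. Every positively priced cut $\alpha$ sells out at $x^\tau$ for both full assignments $\tau$. Therefore

$$\alpha(h_m,\lambda)-\alpha(h_{m'},\lambda)=\alpha(h_m,\sigma)-\alpha(h_{m'},\sigma)$$

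at every incidence. The array $\alpha(h_m,\lambda)$ is thus flat, with $A_{\sigma m}=\alpha(h_m,\sigma)$. Lemma 5 completes the proof. ∎
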